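\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[4]

\begin{document}

\title{Limits of Product-Form Interference Coupling in Carrier-Sensing Device-to-Device Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the closed-form treatment of interference in the delay-aware D2D power control of Wang, Zhang and Lau can be carried. In their model, a link with $n_k-1$ neighbors gets the channel with probability $1/n_k$, independently of fading and queues. Their first-order coupling term is evaluated in product form, as if two links out of sensing range were active independently. For every even $K\ge4$, we give a ring of $K$ links on which the first-order term of the fluid priority function is at least $2-2/K$ times its product-form value, under every MAC protocol of the model. This factor is sharp. We then show that a constant reduction of the access rates restores the product form: every contention graph has a random independent set with marginals $\frac23\cdot\frac1{n_k}$ in which non-adjacent links are pairwise independent. The constant $2/3$ cannot be raised above $2\sqrt2-2\approx0.828$, and its best value is left open. The construction follows from a spectral criterion for the existence of negatively correlated binary variables. In the plane, it raises the known mean number of points per exclusion disk of a hard-core process with step pair correlation from $0.5107$ to $2/3$.
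\end{abstract}

\section{Introduction}
Delay-aware power control for device-to-device (D2D) links is a Markov decision process in which interference couples all the queues. A practical way to handle the coupling is to approximate the value function by fluid value functions of single flows \cite{WZL,ZCLL}. Wang, Zhang and Lau \cite{WZL} observe that carrier sensing removes the strong interferers, and they add a correction of first order in the remaining cross gains. Their MAC model specifies that neighbors never transmit together, and that link $k$ is active with probability $\nu_k=1/n_k$, where $n_k-1$ is its number of neighbors. The correction, however, also depends on the probability that two non-neighbors are active together. In \cite[Appendix E]{WZL} this probability is evaluated as $\nu_k\nu_j$. We call this the \emph{product form}. The model leaves the joint law of the MAC output free, so one may hope to choose a protocol that attains the product form, or has even weaker coupling. This paper asks whether that is possible.

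Several lines of work bear on the question. Random backoff attains the rates $1/n_k$ on every graph. It is the usual proof of the Caro--Wei bound \cite{AS} and the finite version of the Mat\'ern type II process \cite{Matern}. For Poisson nodes in the plane, Haenggi \cite{Haenggi} shows that its mean interference is within 1~dB of the product-form value. Exact product form is attained by Shearer's measure \cite{Shearer,HT}, which exists on a regular graph when $\nu_k\le 1/(en_k)$. In statistical physics the question is called realizability. Ambartzumian and Sukiasian \cite{AmS} and Kuna, Lebowitz and Speer \cite{KLS} realize a pair correlation $g\le1$ at intensity $\mu$ when $\mu\int(1-g)\le1/e$. For the step function $g(r)=1\{r\ge\delta\}$, which is the continuum product form, $\mu\int(1-g)\le1$ is necessary \cite{TS}. The best published sufficient constant that we know of in the plane is $0.5107$ \cite{FPS}, \cite[Appendix A]{KLS}. These results do not decide the question for the rates of \cite{WZL}, for three reasons.
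\begin{itemize}
\item \textbf{Unequal Degrees:} The constructions of \cite{Shearer,HT,AmS,KLS} make all mutually non-adjacent links jointly independent. This is impossible at rates $\alpha/n_k$ for any constant $\alpha>0$. In a star with $m$ leaves, all leaves would be silent with probability $(1-\alpha/2)^m$, whereas the center needs $\alpha/(m+1)$.
\item \textbf{Induced Correlation:} An active link silences all of its neighbors at once, which correlates them positively. A product-form protocol has to cancel this effect exactly for every pair.
\item \textbf{Integrality:} At the rates $1/n_k$, the product form has a positive semidefinite covariance matrix on every graph. Any obstruction must therefore use that the variables are binary, and deciding whether binary variables with given pair moments exist is NP-complete in general \cite{Pitowsky}.
\end{itemize}

Section II sets up the model. Section III gives the first-order term of the fluid priority function under any MAC protocol that ignores fading and queues. Section IV contains the main results. At the rates $1/n_k$, the best guarantee over all graphs is exactly twice the product form, and rings are extremal. At the rates $\alpha/n_k$, the product form is attainable on every graph if $\alpha\le2/3$, and is unattainable on some ring if $\alpha>2\sqrt2-2$. More generally, for pairwise negatively correlated binary variables, the covariance condition is sufficient up to a factor $2/3$ in the means. Section V compares these constants with earlier ones.

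\section{System Model}
We use the model of \cite{WZL}, with one extra parameter $\alpha$ that scales the access rates. Rates are in nats, and the SINR gap is absorbed into the direct gains. Table~\ref{tab:not} collects the notation.

\begin{table}[!h]
\caption{Main notation}\label{tab:not}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$n_k$ & number of neighbors of link $k$, plus one\\
$\mathcal F$ & ordered pairs of distinct non-adjacent links\\
$\sigma_k$, $\nu_k$ & MAC output and its mean\\
$\alpha$ & access factor, $\nu_k=\alpha/n_k$\\
$g_{kj}$ & co-activity ratio\\
$\mathbf L$, $L^\delta$ & cross gains on $\mathcal F$ and their maximum\\
$J(\mathbf Q;\mathbf L)$ & fluid priority function\\
$\kappa(\alpha)$ & best guaranteed co-activity ratio\\
\hline
\end{tabular}
\end{table}

\subsection{Topology and MAC Layer}
There are $K$ links. Two links are adjacent in the \emph{contention graph} if their transmitters are within the sensing distance $\delta$. Let $\mathcal N_k$ be the set of neighbors of $k$, and let $n_k=|\mathcal N_k|+1$. Our constructions work on every finite graph. Our main examples are the \emph{rings} $R(K,n)$, for odd $n<K$. In $R(K,n)$ the transmitters are equally spaced on a circle, and $\delta$ is such that each of them senses $(n-1)/2$ others on either side.

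\begin{assumption}[$\alpha$-MAC]\label{a:mac}
Let $0<\alpha\le1$. The MAC output $\boldsymbol\sigma\in\{0,1\}^K$ is i.i.d.\ over slots and independent of channels and queues. Adjacent links are never both active, and $\E[\sigma_k]=\nu_k=\alpha/n_k$.
\end{assumption}

The case $\alpha=1$ is the MAC model of \cite{WZL}.

\begin{definition}[Product Form]
The \emph{co-activity ratio} of $(k,j)\in\mathcal F$ is $g_{kj}=\E[\sigma_k\sigma_j]/(\nu_k\nu_j)$. A MAC has \emph{product form} if $g_{kj}=1$ on $\mathcal F$, that is, if non-adjacent links are pairwise independent.
\end{definition}

\subsection{Physical Layer}
\begin{assumption}[Channel Model]\label{a:ch}
The gains $H_{kj}$ are independent exponential variables with means $L_{kj}$, drawn afresh in each slot. In geometric examples, $L_{kj}$ is proportional to the inverse square of the distance from transmitter $j$ to receiver $k$.
\end{assumption}

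An inactive link has power $P_k=0$. The rate of link $k$ is
\[
C_k=\ln\Big(1+\frac{H_{kk}P_k}{N_0+\sum_{j\ne k}H_{kj}P_j}\Big).
\]
Only the cross gains $\mathbf L=(L_{kj})_{(k,j)\in\mathcal F}$ matter, and $L^\delta$ denotes the largest of them.

\subsection{Fluid Queue Dynamics}
Link $k$ has arrival rate $\lambda_k>0$, delay weight $\beta_k>0$ and power weight $\gamma_k>0$. Put $b_k=\beta_k/\lambda_k$. Let $\Psi(\mathbf r;\mathbf L)$ be the infimum of $\sum_k\gamma_k\E[P_k]$ over randomized power allocations that depend on $(\boldsymbol\sigma,\mathbf H)$ and have $\E[C_k]\ge r_k$ for all $k$. The fluid average cost is $c^\infty(\mathbf L)=\Psi(\boldsymbol\lambda;\mathbf L)$. The \emph{fluid priority function} is
\begin{equation}\label{eq:J}
J(\mathbf Q;\mathbf L)=\inf\int_0^T\!\big[\mathbf b^\top\mathbf q+\Psi(\mathbf r;\mathbf L)-c^\infty(\mathbf L)\big]dt .
\end{equation}
The infimum is over $T<\infty$ and absolutely continuous paths $\mathbf q\ge\mathbf 0$ from $\mathbf Q$ to $\mathbf 0$ with $\mathbf r=\boldsymbol\lambda-\dot{\mathbf q}\ge\mathbf 0$.

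\begin{remark}[Relation to the Optimality Equation]
Let
\begin{equation}\label{eq:Phi}
\Phi(\boldsymbol\omega;\mathbf L)=\E\Big[\max_{\mathbf P}\sum_k(\omega_kC_k-\gamma_kP_k)\Big].
\end{equation}
The Hamilton--Jacobi equation of (\ref{eq:J}) is $\mathbf b^\top\mathbf Q+\boldsymbol\lambda^\top\nabla J-\Phi(\nabla J;\mathbf L)=c^\infty$, which is the equation of \cite[Theorem 2]{WZL}. Working with (\ref{eq:J}) avoids assuming that a smooth solution exists. As in the perturbation analysis of \cite{WZL}, our cost statements concern $J$ and $c^\infty$, and not the decision process at a fixed slot length.
\end{remark}

\section{First-Order Coupling and MAC Design}
We first identify how the MAC enters the first-order term, and then state the design problem.

\subsection{First-Order Term for a General MAC}
Without interference, water-filling with weight $\omega$ gives link $k$ the mean rate and mean power
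\begin{align*}
r_k(\omega)&=\nu_kE_1\Big(\frac{N_0\gamma_k}{L_{kk}\omega}\Big),\\
p_k(\omega)&=\nu_k\E\Big[\Big(\frac\omega{\gamma_k}-\frac{N_0}{H_{kk}}\Big)^+\Big],
\end{align*}
where $E_1(x)=\int_x^\infty e^{-t}t^{-1}dt$. Define $\omega_k^\infty$ by $r_k(\omega_k^\infty)=\lambda_k$, and let $p_k^\infty=p_k(\omega_k^\infty)$. Given $\mathbf Q$, let
\[
\omega_k(t)=\omega_k^\infty+b_k(T_k-t)^+,
\]
where $T_k$ solves $\int_0^{T_k}[r_k(\omega_k(t))-\lambda_k]dt=Q_k$. Finally, let
\[
W_{kj}(\mathbf Q)=\frac{\gamma_k}{N_0}\int_0^\infty\!\big[p_k(\omega_k(t))p_j(\omega_j(t))-p_k^\infty p_j^\infty\big]dt .
\]
This depends on the MAC only through $\nu_k$ and $\nu_j$. It is positive unless $Q_k=Q_j=0$.

\begin{theorem}[First-Order Coupling]\label{th:first}
Under Assumptions \ref{a:mac} and \ref{a:ch}, fix the graph, the MAC, the direct gains and $\mathbf Q$. As $L^\delta\to0$,
\begin{align*}
c^\infty(\mathbf L)&=c^\infty(\mathbf 0)+\sum_{\mathcal F}g_{kj}L_{kj}\frac{\gamma_kp_k^\infty p_j^\infty}{N_0}+o(L^\delta),\\
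J(\mathbf Q;\mathbf L)&=J(\mathbf Q;\mathbf 0)+\sum_{\mathcal F}g_{kj}L_{kj}W_{kj}(\mathbf Q)+o(L^\delta).
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Each pair therefore contributes $g_{kj}$ times its product-form term. The evaluation in \cite[Appendix E]{WZL} sets $g_{kj}=1$. It then passes to a large-queue expression, which we do not use.

\subsection{Problem Formulation}
\begin{problem}[Least Guaranteed Coupling]
Determine
\[
\kappa(\alpha)=\sup_{\text{graphs}}\ \min_{\alpha\text{-MACs}}\ \max_{(k,j)\in\mathcal F}g_{kj},
\]
where the graphs have $\mathcal F\neq\emptyset$. Determine also the supremum $\alpha^*$ of those $\alpha$ for which every graph has a product-form $\alpha$-MAC.
\end{problem}

\begin{remark}[The Rates $1/n_k$ Are Critical]
Under product form with $\alpha=1$, the variable $n_k\sigma_k$ has variance $n_k-1$, and its covariance with $n_j\sigma_j$ is $-1$ for each neighbor $j$. The covariance matrix is thus the graph Laplacian. It is positive semidefinite, but it forces $\sum_kn_k\sigma_k=K$ in every slot. This is already impossible for three links in a row.
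\end{remark}

\section{Lower Bounds and Product-Form Constructions}
This section gives the lower bounds, then the construction for $\alpha\le2/3$, and then an explicit protocol.

\subsection{Unavoidable Coupling}
Under \emph{random backoff}, the links draw i.i.d.\ continuous timers, and $k$ is active if its timer is the smallest in $\mathcal N_k\cup\{k\}$. This is a $1$-MAC.

\begin{theorem}[Sharp Factor at Full Access]\label{th:two}
On every graph with $K$ links, random backoff has $1\le g_{kj}\le2-2/K$ on $\mathcal F$. For even $K\ge4$ and every $1$-MAC on $R(K,K-1)$, the mean of $g_{kj}$ over $\mathcal F$ is at least $2-2/K$. Hence $\kappa(1)=2$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{corollary}[Error of the Product-Form Term]\label{cor:ring}
Take $R(K,K-1)$ with even $K\ge4$, identical links and equal positive backlogs. Put each receiver at a fixed radial offset from its transmitter, and let the radius grow in proportion to $\delta$. For every $1$-MAC,
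\[
\lim_{\delta\to\infty}\frac{J(\mathbf Q;\mathbf L)-J(\mathbf Q;\mathbf 0)}{\sum_{\mathcal F}L_{kj}W_{kj}(\mathbf Q)}\ \ge\ 2-\frac2K ,
\]
with equality for random backoff. The same holds for $c^\infty$ and its product-form term.
\end{corollary}
\begin{IEEEproof}
Here $\mathcal F$ consists of the antipodal pairs. Their product-form terms are equal and of order $L^\delta=\Theta(\delta^{-2})$. By Theorem~\ref{th:first}, the limit is the mean of $g_{kj}$. Now apply Theorem~\ref{th:two}.
\end{IEEEproof}

On this network, the product-form expansion leaves a residual of order $\delta^{-2}$, the order of the term it keeps. No MAC of the model brings the residual down to the $\mathcal O(\delta^{-4})$ stated in \cite[Theorem 3]{WZL}. A small reduction of the access rates does not restore the product form either.

\begin{theorem}[Lower Bound at Reduced Access]\label{th:low}\
\begin{enumerate}
\item For $0<\alpha\le1$,
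\[
\kappa(\alpha)\ge\max\Big\{1,\ \frac{2}{(1+\sqrt{1-\alpha})^2}\Big\},
\]
even if only rings are allowed. In particular, for $\alpha>2\sqrt2-2$, some ring has no $\alpha$-MAC with $g_{kj}\le1$ on $\mathcal F$.
\item The graphs without three mutually non-adjacent links all have a product-form $\alpha$-MAC if and only if $\alpha\le2\sqrt2-2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Product Form at Two Thirds of the Access Rate}
The construction is inductive, and the induction needs partial conflicts as well as full ones.

\begin{definition}[Target and Load]
A \emph{target} on $K$ links is a pair $(\boldsymbol\nu,\mathbf h)$, where $\boldsymbol\nu\in[0,1]^K$ and $\mathbf h\in[0,1]^{K\times K}$ is symmetric with unit diagonal. It is \emph{realizable} if some random $\boldsymbol\sigma\in\{0,1\}^K$ satisfies
\[
\E[\sigma_u]=\nu_u,\qquad \E[\sigma_u\sigma_v]=\nu_u\nu_v(1-h_{uv})\quad(u\ne v).
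\]
Its \emph{load} $\rho(\boldsymbol\nu,\mathbf h)$ is the spectral radius of $\mathbf{hN}$, where $\mathbf N=\mathrm{diag}(\boldsymbol\nu)$.
\end{definition}

Every family of binary variables with nonpositive covariances realizes some target.

\begin{theorem}[Spectral Criterion]\label{th:main}
Every target of load at most $2/3$ is realizable. Every realizable target has load at most $1$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}[Idea of the Proof]
We activate one link $w$ with a small probability and silence its neighbors. The rest of the law must then cancel the correlation induced among those neighbors, and this raises its load. However, when a link $i$ is silenced, its other neighbors gain spare load. We spend it on partial conflicts among them, as in the star--mesh transformation of an electrical network. After averaging over $w$, these conflicts cancel part of the correlation induced by $i$. An edge--triangle inequality bounds the part that remains.
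\end{remark}

\begin{corollary}[Pairwise Independent Caro--Wei Rates]\label{cor:graph}
For $\alpha\le2/3$, every graph has a product-form $\alpha$-MAC, and $\kappa(\alpha)=1$. Consequently,
\[
\tfrac23\le\alpha^*\le2\sqrt2-2 .
\]
\end{corollary}
\begin{IEEEproof}
Let $\mathbf h$ be the adjacency matrix plus the identity, and let $\nu_k=\alpha/n_k$. Every row of $\mathbf{Nh}$ sums to $\alpha$, so the load is $\alpha$. Apply Theorems \ref{th:main} and \ref{th:low}.
\end{IEEEproof}

\begin{corollary}[Hard-Core Point Processes]\label{cor:cont}
Let $d\ge1$, let $B_\delta$ be a ball of radius $\delta$ in $\mathbb R^d$, and let $0<\mu\,\mathrm{vol}(B_\delta)\le2/3$. There is a stationary point process in $\mathbb R^d$ with intensity $\mu$ and pair correlation $g(r)=1\{r\ge\delta\}$.
\end{corollary}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

For such a process, replacing the interferers by a Poisson process outside a guard zone gives the mean interference exactly.

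\subsection{An Explicit Protocol and Implementation Considerations}
Theorem~\ref{th:main} is an existence result. At $\alpha=1/2$, a simple protocol is available.

\begin{algorithm}[Request and Defer]\label{alg}\
\begin{itemize}
\item \textbf{Step 1 [Initialization]:} Let $\nu_k=1/(2n_k)$, let $\mathbf h$ be the adjacency matrix plus the identity, and let $V$ be the set of all links.
\item \textbf{Step 2 [Offline Elimination]:} While $V\ne\emptyset$, remove from $V$ a link $w$ with the smallest current $\nu_w$. Put $\pi_w=\nu_w$, $t=\nu_w/(1-\nu_w)$ and $a_v=h_{wv}$. For all $u,v\in V$, set
\begin{gather*}
s_{wv}=\frac{1-a_v}{1+ta_v},\qquad \nu_v\leftarrow\nu_v(1+ta_v),\\
h_{uv}\leftarrow\frac{h_{uv}+ta_ua_v}{1+ta_ua_v}.
\end{gather*}
\item \textbf{Step 3 [Each Slot]:} Each link $k$ independently sends a request with probability $\pi_k$. Given the requests, each requesting link $v$ independently becomes active with probability $\prod_ws_{wv}$. The product is over the requesting links $w$ that were removed before $v$.
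\end{itemize}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm \ref{alg}]\label{th:alg}
On every graph, Algorithm~\ref{alg} is a product-form $\frac12$-MAC.
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{remark}[Complexity and Signaling]
Step 2 takes $\mathcal O(K^3)$ arithmetic operations, once per topology. Step 3 uses requests from beyond the sensing range, which the base station can relay with one bit per link. For $\alpha=2/3$, Carath\'eodory's theorem gives a product-form MAC that uses at most $1+K(K+1)/2$ schedules, but we do not claim an efficient way to find them. Lowering $\alpha$ also raises $c^\infty(\mathbf 0)$, so the product form need not lower the total cost.
\end{remark}

\section{Comparison with Earlier Constructions}
Table~\ref{tab:cmp} lists the constants up to which exact product form is guaranteed. The first two columns give $\alpha$, uniformly over the degrees. The third gives $\mu\pi\delta^2$.

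\begin{table}[!h]
\caption{Guarantees for exact product form}\label{tab:cmp}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Regular graphs & All graphs & Plane\\
\hline
Earlier \cite{Shearer,KLS,FPS} & $1/e$ & none & $0.5107$\\
Theorem \ref{th:main} & $2/3$ & $2/3$ & $2/3$\\
Impossible above & $2\sqrt2-2$ & $2\sqrt2-2$ & $1$\\
\hline
\end{tabular}
\end{table}

The middle column is where a spectral condition is needed. The condition of \cite[Theorem 3.4]{KLS} corresponds to a bound on $\max_u\sum_vh_{uv}\nu_v$. On a star with $m$ leaves this quantity exceeds $\alpha m/2$, while the load stays at $\alpha$. Corollary~\ref{cor:cont} also improves the dimension-free constant $1/e$ of \cite{AmS,KLS}. It gives nothing new on the line, where a renewal process already reaches $2/e$ \cite{CL}.

\section{Conclusion}
At the access rates of \cite{WZL}, the first-order coupling in the fluid priority function can be forced arbitrarily close to twice its product-form value, and random backoff is optimal in the worst case. At two thirds of those rates, the product form can be attained exactly on every contention graph. We have not determined $\alpha^*$ within $[2/3,\,2\sqrt2-2]$. The upper endpoint is exact for the class of graphs in which at most two links can transmit together, and we conjecture that it is exact in general.

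\section*{Appendix A: Proof of Theorem \ref{th:first}}
Write $\epsilon=L^\delta$ and
\[
I(\boldsymbol\omega)=\sum_{\mathcal F}g_{kj}L_{kj}\gamma_kp_k(\omega_k)p_j(\omega_j)/N_0 .
\]

\emph{1. The Per-Stage Problem:} We show that, uniformly on compact subsets of $(0,\infty)^K$,
\begin{equation}\label{eq:A1}
\Phi(\boldsymbol\omega;\mathbf L)=\Phi(\boldsymbol\omega;\mathbf 0)-I(\boldsymbol\omega)+o(\epsilon).
\end{equation}
Put $H_{kj}=L_{kj}\widetilde H_{kj}$ for $k\neq j$, and let $U(\mathbf P,\mathbf L)$ be the sum in (\ref{eq:Phi}). Since $\partial U/\partial P_k<\omega_k/P_k-\gamma_k$, every maximizer $\mathbf P^{\mathbf L}$ lies in the box $P_k\le\omega_k/\gamma_k$. At $\mathbf L=\mathbf 0$ the unique maximizer is $P_k^0=\sigma_k(\omega_k/\gamma_k-N_0/H_{kk})^+$. The loss $\max U(\cdot,\mathbf 0)-\max U(\cdot,\mathbf L)$ lies between the values of $U(\mathbf P,\mathbf 0)-U(\mathbf P,\mathbf L)$ at $\mathbf P^{\mathbf L}$ and at $\mathbf P^0$. With $Z_k=N_0+\sum_{j\ne k}H_{kj}P_j$, we have on the box
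\[
0\le-\frac{\partial U}{\partial L_{kj}}=\frac{\omega_kH_{kk}P_k\widetilde H_{kj}P_j}{Z_k(Z_k+H_{kk}P_k)}\le\frac{\omega_k\omega_j\widetilde H_{kj}}{\gamma_jN_0}.
\]
At $(\mathbf P^0,\mathbf 0)$ the middle expression is $\gamma_kP_k^0\widetilde H_{kj}P_j^0/N_0$, whose mean is $g_{kj}\gamma_kp_k(\omega_k)p_j(\omega_j)/N_0$. Take any sequence along which $\epsilon\to0$ and $\boldsymbol\omega$ converges. By uniqueness, $\mathbf P^{\mathbf L}$ and $\mathbf P^0$ have the same limit almost surely. The mean value theorem and dominated convergence give (\ref{eq:A1}).

\emph{2. The Minimum Power:} Randomization makes the problem defining $\Psi$ convex. Time sharing between single links achieves every rate vector, so Slater's condition holds and
\begin{equation}\label{eq:dual}
\Psi(\mathbf r;\mathbf L)=\max_{\boldsymbol\omega\ge\mathbf 0}\big[\boldsymbol\omega^\top\mathbf r-\Phi(\boldsymbol\omega;\mathbf L)\big].
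\end{equation}
Let $\mathbf r$ range over a compact subset of $(0,\infty)^K$. We have $\partial_k\Phi(\boldsymbol\omega;\mathbf 0)=r_k(\omega_k)$, which increases from $0$ to $\infty$ with positive derivative. Hence at $\mathbf L=\mathbf 0$ the objective has a unique maximizer $\boldsymbol\omega^0$, and is strongly concave near it. By concavity and (\ref{eq:A1}), any maximizer $\boldsymbol\omega^{\mathbf L}$ tends to $\boldsymbol\omega^0$. Comparing the objective at the two points gives, for some constant $C$,
\[
\|\boldsymbol\omega^{\mathbf L}-\boldsymbol\omega^0\|^2\le C\big[I(\boldsymbol\omega^{\mathbf L})-I(\boldsymbol\omega^0)\big]+o(\epsilon)=o(\epsilon).
\]
Therefore, uniformly in $\mathbf r$,
\begin{equation}\label{eq:A2}
\Psi(\mathbf r;\mathbf L)=\Psi(\mathbf r;\mathbf 0)+I(\boldsymbol\omega^0)+o(\epsilon).
\end{equation}
The case $\mathbf r=\boldsymbol\lambda$ is the claim for $c^\infty$. In that case write the maximizer as $\boldsymbol\omega^\infty+\boldsymbol\eta$, so that $\|\boldsymbol\eta\|^2=o(\epsilon)$.

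\emph{3. The Priority Function:} Let $T^*=\max_kT_k$ and $\mathbf v(t)=\boldsymbol\omega(t)+\boldsymbol\eta\ge\mathbf 0$. A path in (\ref{eq:J}) can be extended by $\mathbf q=\mathbf 0$ at no cost, so assume $T\ge T^*$. By (\ref{eq:dual}), $\Psi(\mathbf r;\mathbf L)\ge\mathbf v^\top(\boldsymbol\lambda-\dot{\mathbf q})-\Phi(\mathbf v;\mathbf L)$. Integrating by parts and using $(\mathbf b+\dot{\mathbf v})^\top\mathbf q\ge0$, we get
\begin{multline}\label{eq:A3}
J(\mathbf Q;\mathbf L)\ge\mathbf v(0)^\top\mathbf Q\\
+\int_0^{T^*}\!\big[\mathbf v^\top\boldsymbol\lambda-\Phi(\mathbf v;\mathbf L)-c^\infty(\mathbf L)\big]dt,
\end{multline}
because the integrand vanishes after $T^*$. For $\mathbf L=\mathbf 0$, the path with rates $r_k(\omega_k(t))$ makes every step an equality, so it is optimal. Using this path for general $\mathbf L$, (\ref{eq:A2}) gives
\[
J(\mathbf Q;\mathbf L)\le J(\mathbf Q;\mathbf 0)+\int_0^{T^*}\!\big[I(\boldsymbol\omega(t))-I(\boldsymbol\omega^\infty)\big]dt+o(\epsilon).
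\]
For the reverse inequality, substitute into (\ref{eq:A3}) the expansion of $c^\infty$ and
\[
\Phi(\mathbf v;\mathbf L)=\Phi(\boldsymbol\omega;\mathbf 0)+\sum_k\eta_kr_k(\omega_k)-I(\boldsymbol\omega)+o(\epsilon).
\]
The coefficient of $\eta_k$ is $Q_k+\int_0^{T^*}[\lambda_k-r_k(\omega_k(t))]dt=0$, and what remains matches the upper bound. The integral of $I(\boldsymbol\omega(t))-I(\boldsymbol\omega^\infty)$ is $\sum_{\mathcal F}g_{kj}L_{kj}W_{kj}(\mathbf Q)$, which completes the proof.

\section*{Appendix B: Proofs of Theorems \ref{th:two} and \ref{th:low}}
\emph{1. Random Backoff:} This is the standard Mat\'ern calculation. Let $(k,j)\in\mathcal F$, and let $u$ be the size of $\{k,j\}\cup\mathcal N_k\cup\mathcal N_j$. If both links are active, one of them has the smallest timer in this set. Given that $k$ has it, $j$ is active with probability $1/n_j$, since $k\notin\mathcal N_j$. Hence
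\[
\E[\sigma_k\sigma_j]=\frac1u\Big(\frac1{n_j}+\frac1{n_k}\Big),\qquad g_{kj}=\frac{n_k+n_j}{u}.
\]
Since $u\le n_k+n_j$, $u\le K$ and $n_k,n_j\le u-1$, we get $1\le g_{kj}\le2-2/K$.

\emph{2. A Counting Bound:} The first bound in the next lemma applies Yamada's integrality condition \cite{Yamada}.

\begin{lemma}[Regular Graphs]\label{lem:reg}
Suppose that $n_k=n<K$ for all $k$, and let $m=K/n$. For every $\alpha$-MAC, the mean $\bar g$ of $g_{kj}$ over $\mathcal F$ satisfies
\[
\bar g\ge\frac{2(\alpha m-1)}{\alpha^2m(m-1)}\qquad\text{and}\qquad\bar g\ge\frac{\alpha m-1}{\alpha(m-1)} .
\]
\end{lemma}
\begin{IEEEproof}
The number $X$ of active links has $\E[X]=\alpha m$. Since $|\mathcal F|=K(K-n)$, it also has $\E[X(X-1)]=\bar g\alpha^2m(m-1)$. As $X$ is an integer, $(X-1)(X-2)\ge0$, that is, $X(X-1)\ge2(X-1)$. This gives the first bound. The second is $\mathrm{Var}(X)\ge0$.
\end{IEEEproof}

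For $\alpha=1$ and $n=K-1$, the first bound is $2/m=2-2/K$. This completes Theorem~\ref{th:two}.

\emph{3. Reduced Access:} The ratios $K/n$ of rings are dense in $(1,\infty)$. Letting $m\to\infty$ in the second bound gives $\kappa(\alpha)\ge1$. Put $s=\sqrt{1-\alpha}$ and let $m$ decrease to $1/(1-s)$. If $s>0$, then $\alpha m-1\to s$ and $\alpha^2m(m-1)\to s(1+s)^2$, so the first bound tends to $2/(1+s)^2$. For $s=0$ the bound is $2/m\to2$. The limit exceeds $1$ exactly when $s<\sqrt2-1$, that is, when $\alpha>2\sqrt2-2$. This proves part 1 of Theorem~\ref{th:low}.

\emph{4. At Most Two Active Links:} If $s<\sqrt2-1$, then $1/(1-s)<2$. Complements of regular bipartite graphs have no three mutually non-adjacent links, and their ratios $K/n$ are dense in $(1,2)$. The same limit therefore proves necessity in part 2.

For sufficiency, give each non-adjacent pair $\{k,j\}$ probability $\nu_k\nu_j$. Give $\{k\}$ probability $\nu_k(1-\sum_{j:(k,j)\in\mathcal F}\nu_j)$, and give the rest to the empty set. The non-neighbors of $k$ form a clique, so their rates sum to at most $\alpha$, and singletons get nonnegative probability. Let $M=\sum_k\nu_k$. The sum of $\nu_k\nu_j$ over ordered pairs that are equal or adjacent is at most $\sum_kn_k\nu_k^2=\alpha M$. So the empty set gets
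\[
1-M+\tfrac12\sum_{\mathcal F}\nu_k\nu_j\ \ge\ 1-\big(1+\tfrac\alpha2\big)M+\tfrac12M^2 .
\]
This is nonnegative when $(1+\alpha/2)^2\le2$, that is, when $\alpha\le2\sqrt2-2$.

\section*{Appendix C: Proof of Theorem \ref{th:main}}
The second claim is the usual covariance condition. A realization has covariance matrix $\mathbf N-\mathbf{NhN}\succeq0$. Hence the largest eigenvalue of $\mathbf N^{1/2}\mathbf h\mathbf N^{1/2}$, which is the load, is at most $1$.

For the first claim we use separation by quadratic polynomials, which is standard in realizability \cite{KLS}, and an infinitesimal conditioning in the spirit of localization schemes \cite{CE}. We also need a weighted form of an inequality of Bollob\'as \cite{Bollobas}, whose symmetrization proof we include.

\begin{lemma}[Edges and Triangles]\label{lem:tri}
Let $\mathbf g\in[0,1]^{K\times K}$ be symmetric with zero diagonal, and let $u,v,w$ be i.i.d.\ with any law $\xi$. Then
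\[
f=\E\big[g_{uv}-\tfrac34g_{uv}g_{uw}g_{vw}\big]\le\tfrac12 .
\]
\end{lemma}
\begin{IEEEproof}
The function $f$ is affine in each off-diagonal entry, so we may assume that $\mathbf g$ has entries $0$ and $1$. Take a maximizing $\xi$ of smallest support. For $i\ne j$ in the support, vary $\xi_i$ and $\xi_j$ with their sum fixed. If $g_{ij}=0$, then $f$ is affine on this segment, and an endpoint is a maximizer of smaller support. So $g_{ij}=1$ for all distinct $i,j$ in the support. On the segment we then have $f=A+B\xi_i\xi_j$ with constants $A$ and $B$. Minimality forces $B>0$, and hence $\xi_i=\xi_j$. Thus $\xi$ is uniform on some number $m$ of points, and $f=\frac12-\frac{(m-2)(m-3)}{4m^2}\le\frac12$.
\end{IEEEproof}

\emph{1. An Extremal Target:} Write $g_{uv}=1-h_{uv}$ for all $u,v$, so that $g_{uu}=0$. The moment vector $\mathbf m$ of a target has entries $m_u=\nu_u$ and $m_{uv}=\nu_u\nu_vg_{uv}$ for $u<v$. The target is realizable exactly when $\mathbf m$ lies in the polytope
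\[
\mathcal P=\mathrm{conv}\big\{\big((\sigma_u)_u,(\sigma_u\sigma_v)_{u<v}\big):\boldsymbol\sigma\in\{0,1\}^K\big\}.
\]
Since $\mathcal P$ is closed and the load scales with $\boldsymbol\nu$, it suffices to treat loads at most a fixed $\rho_0<2/3$. We use induction on $K$. The case $K=1$ is trivial.

Let $\mathcal C$ be the compact set of targets on $K$ links with load at most $\rho_0$. Restriction to a subset of the links does not increase the load. So, by induction, a member of $\mathcal C$ is realizable if some $\nu_u$ is zero. It is also realizable if $\mathbf h$ is reducible, because the blocks can be realized independently.

Suppose that some member of $\mathcal C$ is not realizable. Then some affine function $F$ is nonnegative on $\mathcal P$ and negative at its moment vector. Let $(\boldsymbol\nu,\mathbf h)$ minimize $F(\mathbf m)$ over $\mathcal C$. Then $F(\mathbf m)<0$, so this target is not realizable. Hence all $\nu_u$ are positive and $\mathbf h$ is irreducible. We will find a direction that stays in $\mathcal C$ and decreases $F$.

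By the Perron--Frobenius theorem, the load $\rho>0$ is a simple eigenvalue of $\mathbf{hN}$ with an eigenvector $\mathbf y>0$. Put
\[
z_u=\nu_uy_u,\qquad x_u=\nu_uy_u^2,\qquad\text{so that }\ \mathbf{hz}=\rho\mathbf y .
\]

\emph{2. Activating One Link:} For each link $w$, define
\begin{gather*}
\phi^w_{uv}=\sum_i\frac{z_ih_{iu}h_{iv}h_{iw}}{\rho\max(y_i,y_w)},\\
\nu^w_v=\nu_vg_{wv},\qquad h^w_{uv}=h_{uv}+g_{uv}\phi^w_{uv}.
\end{gather*}
We have $0\le\phi^w_{uv}\le(\mathbf{hz})_w/(\rho y_w)=1$, so $(\boldsymbol\nu^w,\mathbf h^w)$ is a target. From $\sum_vh_{iv}z_v=\rho y_i$ we get $\sum_v\phi^w_{uv}z_v\le\sum_iz_ih_{iu}h_{iw}$. Therefore
\[
\sum_vh^w_{uv}\nu^w_vy_v\le\sum_vh_{uv}(1-h_{wv})z_v+\sum_v\phi^w_{uv}z_v\le\rho y_u .
\]
As $\mathbf y>0$, the new target has load at most $\rho$. It has $\nu^w_w=0$, so it is realizable. Take a realization and change $\sigma_w$ to $1$. The resulting moment vector $\mathbf m^w\in\mathcal P$ has entries
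\begin{align*}
m^w_v&=1\{v=w\}+\nu_vg_{wv},\\
m^w_{uv}&=g_{uv}\big[1\{u=w\}\nu_v+1\{v=w\}\nu_u\\
&\hspace{2.2cm}+\nu_u\nu_vg_{wu}g_{wv}(1-\phi^w_{uv})\big].
\end{align*}

\emph{3. The Direction:} Define
\begin{align}
\dot\nu_v&=-x_v+\nu_v(\mathbf{hx})_v,\label{eq:dnu}\\
\dot h_{uv}&=g_{uv}\sum_wx_w\big(h_{wu}h_{wv}-g_{wu}g_{wv}\phi^w_{uv}\big).\label{eq:dh}
\end{align}
Then $\sum_wx_w(m_v-m_v^w)=\dot\nu_v$. Using $1-g_{wu}g_{wv}=h_{wu}+h_{wv}-h_{wu}h_{wv}$, we also get
\[
\sum_wx_w(m_{uv}-m^w_{uv})=g_{uv}(\dot\nu_u\nu_v+\nu_u\dot\nu_v)-\nu_u\nu_v\dot h_{uv}.
\]
So along the line $(\boldsymbol\nu+t\dot{\boldsymbol\nu},\mathbf h+t\dot{\mathbf h})$, the derivative of the moment vector at $t=0$ is $\sum_wx_w(\mathbf m-\mathbf m^w)$. The derivative of $F$ is therefore
\begin{equation}\label{eq:dF}
\sum_wx_w\big(F(\mathbf m)-F(\mathbf m^w)\big)<0 .
\end{equation}

For each $i$, the numbers $\xi_i(w)=h_{iw}z_w/(\rho y_i)$ form a probability distribution. Substitute the definition of $\phi^w$ into (\ref{eq:dh}), and use $y_iy_w/\max(y_i,y_w)=\min(y_i,y_w)$. This gives
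\begin{multline}\label{eq:dh2}
\dot h_{uv}=g_{uv}\sum_iz_ih_{iu}h_{iv}\\
\times\Big[y_i-\sum_w\xi_i(w)\min(y_i,y_w)g_{wu}g_{wv}\Big].
\end{multline}
The bracket is nonnegative. Hence $\dot{\mathbf h}$ is symmetric and nonnegative, and it vanishes wherever $h_{uv}=1$. Also $0<\nu_u\le\rho<1$. So the line consists of targets for small $t>0$.

\emph{4. The Load Decreases:} Let $S=\sum_iz_iy_i^3$. The left and right Perron vectors of $\mathbf{hN}$ are $\mathbf z$ and $\mathbf y$. By the formula for the derivative of a simple eigenvalue, and by (\ref{eq:dnu}),
\begin{align}
(\mathbf z^\top\mathbf y)\dot\rho&=\mathbf z^\top\dot{\mathbf h}\mathbf z+\rho\sum_vy_v^2\dot\nu_v\nonumber\\
&=\mathbf z^\top\dot{\mathbf h}\mathbf z+\rho(\mathbf x^\top\mathbf{hx}-S).\label{eq:drho}
\end{align}
Let $\E_i$ denote expectation over $u,v,w$ i.i.d.\ with law $\xi_i$. By (\ref{eq:dh2}),
\[
\mathbf z^\top\dot{\mathbf h}\mathbf z=\rho^2\sum_iz_iy_i^2\,\E_i\big[y_ig_{uv}-\min(y_i,y_w)g_{uv}g_{uw}g_{vw}\big].
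\]
We have $\min(y_i,y_w)\ge\frac34y_i-(\frac34y_i-y_w)^+$. By Lemma~\ref{lem:tri}, the expectation is therefore at most $\frac12y_i+\E_i[(\frac34y_i-y_w)^+]$. Moreover,
\[
y_i\big(\tfrac34y_i-y_w\big)^+\le\big((y_i-y_w)^+\big)^2,
\]
because $(y_i-y_w)^2-y_i(\frac34y_i-y_w)=(\frac12y_i-y_w)^2$. It follows that
\begin{align*}
\mathbf z^\top\dot{\mathbf h}\mathbf z&\le\frac{\rho^2}2S+\rho\sum_{i,w}z_iz_wh_{iw}\big((y_i-y_w)^+\big)^2\\
&=\frac{\rho^2}2S+\frac\rho2\sum_{i,w}z_iz_wh_{iw}(y_i-y_w)^2\\
&=\frac{\rho^2}2S+\rho\big(\rho S-\mathbf x^\top\mathbf{hx}\big).
\end{align*}
When this is inserted in (\ref{eq:drho}), the terms $\mathbf x^\top\mathbf{hx}$ cancel, and
\[
(\mathbf z^\top\mathbf y)\dot\rho\le\rho S\big(\tfrac32\rho-1\big)<0 .
\]
So the line stays in $\mathcal C$ for small $t>0$. Together with (\ref{eq:dF}), this contradicts the minimality of $F(\mathbf m)$ and completes the induction.

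\section*{Appendix D: Proof of Corollary \ref{cor:cont}}
For an integer $\ell\ge1$, take as links the points of $\ell^{-1}\mathbb Z^d\cap[-\ell,\ell]^d$, with $h_{uv}=1\{\|u-v\|<\delta\}$. Let $M_\ell$ be the number of points of $\ell^{-1}\mathbb Z^d$ of norm less than $\delta$, and put $\nu_u=\mu\,\mathrm{vol}(B_\delta)/M_\ell$. The rows of $\mathbf{hN}$ sum to at most $2/3$, so Theorem~\ref{th:main} gives a realization. Also $\ell^d\nu_u\to\mu$.

The point configurations with all distances at least $\delta$ form a compact metrizable space in the vague topology. For continuous $f$ and $f'$ of compact support, $\sum_uf(u)$ and $\sum_{u\ne v}f(u)f'(v)$ are bounded continuous functions of the configuration. By convergence of Riemann sums, under any weak limit point of the laws their means are
\[
\mu\int f\qquad\text{and}\qquad\mu^2\iint_{\|u-v\|\ge\delta}f(u)f'(v)\,du\,dv .
\]
These identities are preserved by translations, mixtures and weak limits. Average the translates of the limit law over growing cubes, and take a further limit point. The result is stationary and has the required intensity and pair correlation.

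\section*{Appendix E: Proof of Theorem \ref{th:alg}}
Consider one elimination, and mark updated quantities with a prime. Note that $t/\nu_w=1+t$.

\emph{1. The Probabilities Are Valid:} Let $S_v$ be the sum of $h_{uv}$ over the current set $V$. We claim that $\nu_vS_v\le1/2$ throughout. This holds initially. Since $h'_{uv}\le h_{uv}+ta_ua_v$,
\[
S_v'\le S_v-a_v+ta_v(S_w-1).
\]
The claim for $w$ gives $t(S_w-1)\le(1-t)/2$. As $\nu_w\le\nu_v$, we obtain
\[
S'_v\le\frac1{2\nu_v}-\frac{ta_v}{2\nu_w}\le\frac{1-ta_v}{2\nu_v}\le\frac1{2\nu_v'} .
\]
The update keeps the entries of $\mathbf h$ in $[0,1]$ and its diagonal equal to $1$. Hence $\pi_w\le1/2$ and $s_{wv}\in[0,1]$.

\emph{2. The Moments Are Correct:} We use backward induction over the eliminations, starting from the empty set. Suppose that Step 3, run only on the links removed after $w$, realizes $(\boldsymbol\nu',\mathbf h')$. Now include $w$. With probability $\nu_w$, link $w$ is active, and each other active link $v$ survives independently with probability $s_{wv}$. Otherwise nothing changes. Since $\nu_v's_{wv}=\nu_v(1-a_v)$ and $(1-\nu_w)t=\nu_w$,
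\begin{align*}
\E[\sigma_v]&=\nu_v\big[(1-\nu_w)(1+ta_v)+\nu_w(1-a_v)\big]=\nu_v,\\
\E[\sigma_w\sigma_v]&=\nu_w\nu_v(1-h_{wv}),\\
\E[\sigma_u\sigma_v]&=\nu_u\nu_v(1-h'_{uv})\big[\nu_w(1-a_u)(1-a_v)\\
&\hspace{1.8cm}+(1-\nu_w)(1+ta_u)(1+ta_v)\big]\\
&=\nu_u\nu_v(1-h'_{uv})(1+ta_ua_v)\\
&=\nu_u\nu_v(1-h_{uv}).
\end{align*}
So $(\boldsymbol\nu,\mathbf h)$ is realized. At the first elimination, this target is the product-form $\frac12$-MAC.

\begin{thebibliography}{99}
\bibitem{WZL} W. Wang, F. Zhang, and V. K. N. Lau, ``Dynamic power control for delay-aware device-to-device communications,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 33, 2015, arXiv:1504.01826.
\bibitem{ZCLL} F. Zhang, Y. Cui, V. K. N. Lau, and A. Liu, ``Distributed stochastic optimization for weakly coupled systems with applications to wireless communications,'' arXiv:1606.07606.
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
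\bibitem{Matern} B. Mat\'ern, \emph{Spatial Variation}, 2nd ed. Springer, 1986.
\bibitem{Haenggi} M. Haenggi, ``Mean interference in hard-core wireless networks,'' \emph{IEEE Commun. Lett.}, vol. 15, 2011.
\bibitem{Shearer} J. B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol. 5, 1985.
\bibitem{HT} C. Hofer-Temmel, ``Shearer's point process, the hard-sphere model and a continuum Lov\'asz local lemma,'' arXiv:1312.0850.
\bibitem{AmS} R. V. Ambartzumian and H. S. Sukiasian, ``Inclusion-exclusion and point processes,'' \emph{Acta Appl. Math.}, vol. 22, 1991.
\bibitem{KLS} T. Kuna, J. L. Lebowitz, and E. R. Speer, ``Realizability of point processes,'' \emph{J. Stat. Phys.}, vol. 129, 2007, arXiv:math-ph/0612075.
\bibitem{TS} S. Torquato and F. H. Stillinger, ``New conjectural lower bounds on the optimal density of sphere packings,'' \emph{Exp. Math.}, vol. 15, 2006, arXiv:math/0508381.
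\bibitem{FPS} R. Fern\'andez, A. Procacci, and B. Scoppola, ``The analyticity region of the hard sphere gas. Improved bounds,'' \emph{J. Stat. Phys.}, vol. 128, 2007.
\bibitem{Pitowsky} I. Pitowsky, ``Correlation polytopes: Their geometry and complexity,'' \emph{Math. Program.}, vol. 50, 1991.
\bibitem{CL} O. Costin and J. L. Lebowitz, ``On the construction of particle distributions with specified single and pair densities,'' arXiv:cond-mat/0405519.
\bibitem{Yamada} M. Yamada, ``Geometrical study of the pair distribution function in the many-body problem,'' \emph{Prog. Theor. Phys.}, vol. 25, 1961.
\bibitem{CE} Y. Chen and R. Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. IEEE FOCS}, 2022.
\bibitem{Bollobas} B. Bollob\'as, ``On complete subgraphs of different orders,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 79, 1976.
\end{thebibliography}

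\end{document}
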